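\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Learning linearly independent MNLs]{Learning a mixture of linearly independent multinomial logits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study mixtures of $k$ multinomial logits (MNLs) on $n$ items, when the mixing weights are unknown and each user reveals a single choice. Tang proved that two components are identifiable outside a hypersurface defined by resultants, and the known refinements also concern two components. We show that for every $k$ and every $n>(2k-1)^2$, a mixture is identifiable as soon as its weight functions are linearly independent. If they remain independent after any $k$ items are deleted, then $2k$ items are enough. Under a quantitative condition of the same kind, we recover all the parameters with samples and running time polynomial in $n$ and $k$ jointly. For balanced, well-conditioned weights, small slates suffice, and the number of queries matches the number of parameters to leading order.
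\end{abstract}
\maketitle

\section{Introduction}

\quad The subject of this paper is the recovery of the types in a population from the choices of its members. A user is shown a set of items, called a \emph{slate}, and picks one of them. In the \emph{multinomial logit} (MNL) model \cite{Luce}, an item is picked with probability proportional to its weight. A population with several types is described by a mixture of MNLs, and such mixtures approximate all random utility models \cite{MT00}. Chierichetti, Kumar and Tomkins \cite{CKT18} reconstructed uniform mixtures of two MNLs. Tang \cite{Tang20} treated two components with any known mixing weight, and asked about unknown mixing weights, small slates, and more than two components. We address these three questions together.

\quad Let $k\ge2$. A \emph{$k$-MNL} on $[n]=\{1,\dots,n\}$ is a pair $(\mu,A)$. Here $\mu\in\R^k$ is a positive probability vector, and the columns $a^1,\dots,a^k$ of the $n\times k$ matrix $A$ are distinct positive probability vectors, the \emph{weight functions}. Item $i$ is chosen from the slate $S$ with probability
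\begin{equation*}
D_S(i)=\sum_{r=1}^k\mu_r\frac{a^r_i}{\sum_{j\in S}a^r_j},\qquad i\in S.
\end{equation*}
A \emph{sample} is one independent draw from some $D_S$. As in \cite{Tang20}, a \emph{query} reads the estimate of one number $D_S(i)$. There are two problems.
\begin{enumerate}[itemsep=3pt]
\item[(i)] \emph{Identifiability}: Is $(\mu,A)$, up to relabeling, the only mixture with at most $k$ components that has these choice probabilities? No condition is put on the competing mixture.
\item[(ii)] \emph{Polynomial identifiability}: Can $(\mu,A)$ be estimated with polynomially many samples and operations, with an exponent that does not depend on $k$?
\end{enumerate}

\quad We take identifiability first. For $k=2$, $n\ge3$ and known $\mu$, the main theorem of \cite{Tang20} confines its failure to the zero set of a polynomial $R_n$ built from resultants. The simplest $R_n$ given there has more than $400{,}000$ terms. Zhao and Xia \cite{ZX19} showed that every $2$-MNL on $n\ge4$ items is identifiable. Two probability vectors are distinct exactly when they are linearly independent, and our first result shows that linear independence is sufficient for any number of components.

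\begin{theorem}\label{thm:id}
Let $(\mu,A)$ be a $k$-MNL on $[n]$.
\begin{enumerate}[itemsep=3pt]
\item[(i)] Let $n>(2k-1)^2$. If $a^1,\dots,a^k$ are linearly independent, then $(\mu,A)$ is identifiable. More precisely, if $(\mu,A)$ is not identifiable, then there is a linearly dependent subfamily of $a^1,\dots,a^k$ whose members are proportional to one another outside a set of at most $(2k-1)^2$ items.
\item[(ii)] Let $n\ge2k$. If $A$ has rank $k$ after the deletion of any $k$ rows, then $(\mu,A)$ is identifiable, even from the slates that omit at most $k$ items.
\end{enumerate}
\end{theorem}

\quad So for all $k$, and with $\mu$ unknown, one may take $R_n=\det(A^\top A)$ when $n>(2k-1)^2$. When $n\ge2k$, the product of the $k\times k$ minors of $A$ will do. Moreover, a dependent subfamily has at least three members, so by (i) the exceptional parameters have codimension at least $2(n-4k^2)$.

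\quad For learning from samples, we use a quantitative version of the hypothesis in (ii). Write $\sigma_k(\cdot)$ for the $k$-th largest singular value. Below, $C_0$ is a fixed, sufficiently large universal constant, and $C$ denotes universal constants that may change from line to line.

\begin{Assumption}[$\sigma$-independence]\label{as}
For some $\sigma\in(0,1]$, every matrix $A'$ obtained from $A$ by deleting at most $\lceil C_0k\log^2(k/\sigma)\rceil$ rows satisfies $\sigma_k(A')\ge\sigma$.
\end{Assumption}

\begin{theorem}\label{thm:learn}
Let Assumption \ref{as} hold, let $\min_r\mu_r\ge\mu_*$, and put $K=k/(\sigma\mu_*)$. There is a non-adaptive algorithm which, given $k,\sigma,\mu_*$ and $\epsilon\in(0,1)$, returns $(\widehat\mu,\widehat A)$ such that, with probability at least $0.9$ and after relabeling,
\begin{equation*}
\max_r\Big(|\widehat\mu_r-\mu_r|+\sum_{i=1}^n|\widehat a^r_i-a^r_i|\Big)\le\epsilon.
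\end{equation*}
It uses at most $K^C$ slates, and at most $K^Cn/\epsilon^2$ samples and arithmetic operations.
\end{theorem}

\quad No bound on the ratios of the weights is needed here. The assumption is also mild. If arbitrary bounded weights are perturbed by noise of size $\rho$, then it holds with high probability, with $\sigma$ of order $\rho/\sqrt{kn}$, once $n\ge Ck\log^2(k/\rho)$ (Proposition \ref{prop:smooth}). Mixtures of MNLs can therefore be learned in smoothed polynomial time with a nearly linear number of components.

\quad When the weights are balanced, we obtain the relative error guarantee of \cite{Tang20} from small slates.

\begin{theorem}\label{thm:small}
Assume that $1/(Ln)\le a^r_i\le L/n$ for all $i,r$, that $\sigma_k(A)\ge\rho/\sqrt n$ with $\rho\in(0,1]$, and that $\min_r\mu_r\ge\mu_*$. Put $K=kL/(\rho\mu_*)$, and let $n\ge K^C$. There is a two-round algorithm which, given $k,L,\rho,\mu_*$ and $\epsilon\in(0,1)$, returns $(\widehat\mu,\widehat A)$ such that, with probability at least $0.8$ and after relabeling,
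\begin{equation*}
\max_r|\widehat\mu_r-\mu_r|\le\epsilon,\qquad\max_{i,r}\frac{|\widehat a^r_i-a^r_i|}{a^r_i}\le\epsilon.
\end{equation*}
It uses only slates of size at most $K^C$, and at most
\begin{itemize}[itemsep=3pt]
\item (sample complexity) $K^Cn\log n/\epsilon^2$ samples and arithmetic operations;
\item (query complexity) $kn+K^C$ queries.
\end{itemize}
\end{theorem}

\quad The proofs rest on three observations.
\begin{enumerate}[itemsep=3pt]
\item[(i)] A rational identity that holds at the subset sums of sufficiently redundant vectors holds on their whole span. Its residues then determine three moments of the mixture.
\item[(ii)] The choice probabilities form a matrix of rank $k$, which gives $A$ up to a change of basis. That change of basis can be read from a system of \emph{linear} equations.
\item[(iii)] This system is well conditioned on random slates, by a Bernstein-type inequality for polynomials of Rademacher sums. This is what avoids an exponential dependence on $k$.
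\end{enumerate}

\quad Several earlier works should be mentioned. The guarantees we know for general $k$ use more than one choice from the same user: full rankings in \cite{ZPX16}, several comparisons in \cite{OS14}, and choice histories in \cite{HSY22}. Among them, Oh and Shah \cite{OS14} also impose rank and incoherence conditions. The single MNL is treated in \cite{CG26}. For the related model of multi-head attention, the heads are separated in \cite{KK26} by repeating a token, whereas a slate cannot repeat an item.

\quad Our linear system adapts the Lie algebra method of Kayal \cite{Kayal12} and of Koiran and Ressayre \cite{KR18}, which factors a product of independent linear forms given as a black box. In our setting the evaluation points are subset sums of unknown vectors, and the values are noisy. We also use Jennrich's uniqueness argument for third-order tensors \cite{Harshman70}, and outlier removal in the manner of \cite{DV04}. Lemma \ref{lem:polar} is a variant of the known link between products of linear forms and the minimum distance of a code \cite{Toh10}.

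\quad Section \ref{sc2} fixes notation and compares our results with the known ones. Theorem \ref{thm:id} is proved in Section \ref{sc3}, and Theorems \ref{thm:learn} and \ref{thm:small} in Section \ref{sc4}. Section \ref{sc5} lists open problems.

\section{Preliminaries, known results and comparison}\label{sc2}

\quad We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_1$ for the $\ell^1$ norm, and $|\cdot|_F$ for the Frobenius norm. The all-ones vector is $\one$. For $w\in\R^n$ and $S\subseteq[n]$, put $w(S)=\sum_{i\in S}w_i$, and let $\R^S$ be the space of vectors supported on $S$. Let $\alpha_i=(a^1_i,\dots,a^k_i)^\top$, and set
\begin{equation*}
x(S)=\sum_{i\in S}\alpha_i,\qquad u(S)=\Big(\frac{\mu_r}{x_r(S)}\Big)_{r\le k},\qquad\Gamma(S)=\sum_{i\in S}\alpha_i\alpha_i^\top.
\end{equation*}
Then $x([n])=\one$, $u([n])=\mu$, and
\begin{equation}\label{eq:rank}
D_S(i)=\alpha_i^\top u(S)\qquad\text{for }i\in S.
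\end{equation}

\quad We need the matrix Chernoff bound in the following form.

\begin{lemma}[{\cite[Theorem 1.1]{Tropp12}}]\label{lem:chernoff}
Let $X_j$ be finitely many independent positive semidefinite $d\times d$ matrices with $|X_j|\le R$ and $\sum_j\mathbb EX_j\succeq\lambda I$. Then $\sum_jX_j\succeq(\lambda/2)I$ with probability at least $1-de^{-\lambda/(8R)}$.
\end{lemma}

\quad The next theorem gathers the earlier results on identifiability from single choices.

\begin{theorem}\label{thm:known}
Consider mixtures of two MNLs on $[n]$.
\begin{enumerate}[itemsep=3pt]
\item[(i)] \cite{CKT18} For $n\ge3$, slates of sizes $2$ and $3$ distinguish any two uniform mixtures.
\item[(ii)] \cite{Tang20} For $n\ge3$ and known $\mu$, identifiability holds outside an algebraic hypersurface.
\item[(iii)] \cite{ZZLL22} Almost every mixture is identifiable from slates of size $3$ if $n\ge4$, and from slates of size $2$ if $n\ge5$.
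\item[(iv)] \cite[Theorem 2(c)]{ZX19} For $n\ge4$, every mixture is identifiable from slates of sizes $2$, $3$ and $4$.
\end{enumerate}
\end{theorem}

\quad Our proofs do not use Theorem \ref{thm:known}. In view of (iv), the new content of Theorem \ref{thm:id} lies in the case $k\ge3$. We do not revisit the three-item universe.

\quad The learning theorem of \cite{Tang20} concerns two components with known $\mu$ and balanced choice probabilities. It uses $\mathcal O(n^3/\epsilon^2)$ samples and $3n+\mathcal O(1)$ queries, on slates of sizes $n-1$ and $n$, and it does not track how the constants depend on the mixture. For $k=2$ and $c\in\R^2$, we have $|c_1+c_2|\le|Ac|_1$, and hence $|c_r|\,|a^1-a^2|_1\le2|Ac|_1$ for $r=1,2$. So Theorem \ref{thm:small} applies with $\rho=|a^1-a^2|_1/3$. For fixed $L,\rho,\mu_*$ and large $n$, it uses $\mathcal O(n\log n/\epsilon^2)$ samples and $2n+\mathcal O(1)$ queries, on slates of bounded size, and it also estimates $\mu$. Our balance condition is imposed on each component, whereas that of \cite{Tang20} is imposed on the mixture. For general $k$, the term $kn$ in the query bound matches the number $kn-1$ of free parameters.

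\section{Identifiability of $k$-MNL on the $n$-item universe}\label{sc3}

\quad This section proves Theorem \ref{thm:id}. Both parts depend on a criterion for a polynomial to be determined by its values at subset sums.

\begin{lemma}\label{lem:polar}
Let $(\omega_j)_{j\in Y}$ be a finite family in a finite-dimensional real vector space $V$, and let $q\ge0$. Let $\mathcal T$ be a nonempty family of subsets of $Y$, closed under taking subsets. Assume that for each $T\in\mathcal T$ with $|T|<q$, the vectors $\omega_j$ with $j\notin T$ and $T\cup\{j\}\in\mathcal T$ span $V$. If a polynomial $p$ on $V$ of degree at most $q$ vanishes at $\sum_{j\in T}\omega_j$ for all $T\in\mathcal T$, then $p=0$.
\end{lemma}

\begin{proof}
Suppose that $p\ne0$ has degree $e$. Since $p(0)=0$, we have $e\ge1$. The $e$-th derivative of $p$ is a nonzero $e$-linear form $P$. By the spanning hypothesis, we can fill its arguments one at a time with vectors $\omega_{j_1},\dots,\omega_{j_e}$, so that the form in the remaining arguments stays nonzero, and the indices are distinct and form a set $T\in\mathcal T$. The $e$-fold difference of a polynomial of degree $e$ equals its $e$-th derivative. Therefore
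\begin{equation*}
0\ne P(\omega_{j_1},\dots,\omega_{j_e})=\sum_{T'\subseteq T}(-1)^{e-|T'|}\,p\Big(\sum_{j\in T'}\omega_j\Big)=0,
\end{equation*}
a contradiction.
\end{proof}

\quad The next lemma compares two mixtures with the same choice probabilities. It makes no assumption on their weight functions.

\begin{lemma}\label{lem:moments}
Let $n>(2k-1)^2$ and $m\le2k$. Let $w^1,\dots,w^m\in\R^n$ be positive vectors and $\gamma_1,\dots,\gamma_m$ be real numbers such that
\begin{equation}\label{eq:null}
\sum_{r=1}^m\gamma_r\frac{w^r_i}{w^r(S)}=0\qquad\text{for all }i\in S\subseteq[n].
\end{equation}
Then there is a partition $[n]=Y\cup Z$ with $|Z|\le(2k-1)^2$ and the following property. Rescale the vectors so that $w^r(Y)=1$, and group the indices $r$ into \emph{clusters} according to the restriction $w^r|_Y$. For every cluster $\mathcal C$ and every polynomial $f$ on $\R^n$ of degree at most three,
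\begin{equation*}
\sum_{r\in\mathcal C}\gamma_rf(w^r)=0.
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Choice of $Z$.} Start from $Z=\{1\}$. As long as the span of the vectors $w^r|_Y$ contains a nonzero vector with at most $2k-2$ nonzero coordinates, move the support of that vector from $Y$ to $Z$. Each move lowers the dimension of the span, so there are at most $2k$ moves. At the end, $|Z|\le1+2k(2k-2)=(2k-1)^2$, and so $Y$ is nonempty. Rescale as in the statement, which does not affect \eqref{eq:null}.

Put $\omega_j=(w^1_j,\dots,w^m_j)$ and $V=\operatorname{span}\{\omega_j:j\in Y\}$. These vectors still span $V$ after any $2k-2$ of them are removed. Otherwise, a linear form vanishing on the remaining ones but not on $V$ would allow one more move.

\smallskip
\emph{Residues.} Fix $i\in B\subseteq Z$. Consider the polynomial
\begin{equation*}
p(y)=\sum_r\gamma_rw^r_i\prod_{l\ne r}\big(w^l(B)+y_l\big),\qquad y\in V,
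\end{equation*}
of degree at most $2k-1$. By \eqref{eq:null} with $S=B\cup T$, it vanishes at $\sum_{j\in T}\omega_j$ for every $T\subseteq Y$. Lemma \ref{lem:polar} shows that it vanishes on $V$.

The form $y_r-y_l$ is zero on $V$ exactly when $r$ and $l$ are in the same cluster. So there is $y\in V$ such that $|y_r-y_l|>\max_hw^h(B)$ whenever $r$ and $l$ are in different clusters. Since $\one=\sum_{j\in Y}\omega_j$ lies in $V$, we obtain the identity of rational functions of $t$
\begin{equation*}
\sum_r\frac{\gamma_rw^r_i}{t+y_r+w^r(B)}=0.
\end{equation*}
Two terms have the same denominator if and only if their indices lie in the same cluster and give the same value of $w^r(B)$. All residues vanish. Hence for every cluster $\mathcal C$ and every function $\varphi$ on $(0,\infty)$,
\begin{equation}\label{eq:res}
\sum_{r\in\mathcal C}\gamma_r\,w^r_i\,\varphi\big(w^r(B)\big)=0.
\end{equation}

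\smallskip
\emph{Moments.} The coordinates in $Y$ are constant on $\mathcal C$, so it is enough to consider polynomials $f$ in the variables $(z_i)_{i\in Z}$. Put $\Lambda f=\sum_{r\in\mathcal C}\gamma_rf(w^r)$. Taking $B=\{i\}$ and $\varphi(t)=t^{e-1}$ in \eqref{eq:res} gives $\Lambda z_i^e=0$ for all $e\ge0$. In particular $\Lambda1=0$, because $Z$ is nonempty. Taking $B=\{i,j\}$ and $\varphi(t)=t$ gives $\Lambda z_iz_j=0$. With the same $B$ and $\varphi(t)=t^2$, the two choices of the selected item give
\begin{equation*}
2\Lambda z_i^2z_j+\Lambda z_iz_j^2=0,\qquad\Lambda z_i^2z_j+2\Lambda z_iz_j^2=0,
\end{equation*}
so both moments vanish. Finally, $B=\{i,j,h\}$ and $\varphi(t)=t^2$ give $2\Lambda z_iz_jz_h=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id} (i)]
Let $(\mu',A')$ have $k'\le k$ components and the same choice probabilities as $(\mu,A)$. Apply Lemma \ref{lem:moments} to the columns of $A$ and $A'$, with coefficients $\mu_r$ and $-\mu'_l$. Columns in one cluster are proportional on $Y$. So it suffices to prove that the two mixtures coincide if, in every cluster, the columns that come from $A$ are linearly independent.

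Fix a cluster, and let $b^r$ and $b'^l$ be its rescaled columns from $A$ and $A'$. By the lemma, for every affine function $g$ on $\R^n$,
\begin{equation}\label{eq:tensor}
\sum_r\mu_r\,g(b^r)\,b^r(b^r)^\top=\sum_l\mu'_l\,g(b'^l)\,b'^l(b'^l)^\top.
\end{equation}
Take $g=1$ and compare ranks. The cluster contains at least as many columns of $A'$ as of $A$. This holds in every cluster, and $k'\le k$, so the two numbers are always equal. Hence the $b'^l$ are linearly independent too.

Now fix $r$, and let $g$ be a linear form that equals $1$ at $b^r$ and $0$ at the other columns of $A$ in the cluster. The left side of \eqref{eq:tensor} is $\mu_rb^r(b^r)^\top$, of rank one. So exactly one term on the right is nonzero, and its vector $b'^l$ is proportional to $b^r$. Both have mass one on $Y$, so $b'^l=b^r$, and then $\mu'_l=\mu_r$.
\end{proof}

\quad For part (ii), we first show that the choice probabilities determine the column space of $A$, and then locate the columns inside it. The algorithm of Section \ref{sc4} follows the same two steps.

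\begin{proof}[Proof of Theorem \ref{thm:id} (ii)]
Let $(\mu',A')$ have $k'\le k$ components and agree with $(\mu,A)$ on the slates that omit at most $k$ items. Primes will refer to this mixture. Let $U,U'$ be the column spaces of $A,A'$, and put $W=U+U'$ and $d=\dim(U\cap U')$.

By hypothesis, every nonzero vector of $U$ has at least $k+1$ nonzero coordinates. A space of dimension $e\ge1$ contains a nonzero vector that vanishes on any $e-1$ given coordinates. Thus for $Z\subseteq[n]$,
\begin{equation}\label{eq:singleton}
e=\dim(U\cap\R^Z)\ge1\quad\text{implies}\quad|Z|\ge k+e.
\end{equation}
Let $\mathcal T=\{T\subseteq[n]:|T|\le k,\ W\cap\R^T=\{0\}\}$. If $T\in\mathcal T$ and $S=[n]\setminus T$, then $Au(S)-A'u'(S)$ lies in $W\cap\R^T$ by \eqref{eq:rank}. Therefore
\begin{equation}\label{eq:common}
Au(S)=A'u'(S)\in U\cap U'.
\end{equation}

\smallskip
\emph{Step 1: $U=U'$.} Suppose that $d<k$. The vectors $u(S)$ in \eqref{eq:common} lie in a space of dimension $d$, so their first $d+1$ coordinates satisfy a nontrivial linear relation $\sum_{r\le d+1}c_r/x_r(S)=0$. Clearing denominators, the nonzero polynomial
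\begin{equation*}
p(x)=\sum_{r\le d+1}c_r\prod_{l\le d+1,\ l\ne r}x_l
\end{equation*}
has degree $d$ and vanishes at $\one-\sum_{j\in T}\alpha_j$ for all $T\in\mathcal T$. This contradicts Lemma \ref{lem:polar}, once we check its spanning hypothesis with $V=\R^k$ and $q=d$.

Let $T\in\mathcal T$ with $|T|<d$, and put $Z=T\cup\{j:T\cup\{j\}\notin\mathcal T\}$. For each $j\in Z\setminus T$, the space $W$ contains a vector supported on $T\cup\{j\}$ and nonzero at $j$. Hence $\dim(W\cap\R^Z)\ge|Z|-|T|$. If the $\alpha_j$ with $j\notin Z$ did not span $\R^k$, then $e=\dim(U\cap\R^Z)$ would be positive. By \eqref{eq:singleton},
\begin{equation*}
k+e-d<|Z|-|T|\le\dim(W\cap\R^Z)\le e+\dim(W/U)\le e+k-d,
\end{equation*}
which is impossible. So the spanning hypothesis holds, and we conclude that $d=k$.

\smallskip
\emph{Step 2: the columns.} Now $k'=k$ and $A'=AH$ with $H$ invertible. Also $W=U$, so $\mathcal T$ consists of all sets of size at most $k$. For the corresponding slates, $x'(S)=H^\top x(S)$, and $u(S)=Hu'(S)$ by \eqref{eq:common}. Fix $h\le k$ and put $E=He_he_h^\top H^{-1}$, where $e_h$ is a coordinate vector. Then
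\begin{equation}\label{eq:conserve}
\mu'_h=x'_h(S)u'_h(S)=x(S)^\top Eu(S)=\sum_{l,r}E_{lr}\,\mu_r\frac{x_l(S)}{x_r(S)}.
\end{equation}
After multiplication by $x_1\cdots x_k$, this is a polynomial equation of degree at most $k$. By Lemma \ref{lem:polar} with $q=k$, it holds identically in $x$. The functions $1$ and $x_l/x_r$, $l\ne r$, are linearly independent, so $E$ is diagonal. Being a projection of rank one, $E$ equals $e_re_r^\top$ for some $r$. Thus $a'^h=AHe_h$ is proportional to $a^r$, hence equal to it, and \eqref{eq:conserve} gives $\mu'_h=\mu_r$.
\end{proof}

\section{Learning $k$-MNL on the $n$-item universe}\label{sc4}

\quad Equation \eqref{eq:conserve} is linear in $E$. To turn it into an algorithm, we must replace the $n^{\mathcal O(k)}$ slates used above by polynomially many, and bound the condition number of the system. We do this in three lemmas. Let Assumption \ref{as} hold, and put
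\begin{equation*}
s=\frac\sigma3,\qquad\tau=\frac{12}{C_0\log(k/\sigma)}.
\end{equation*}
Call a set of items \emph{spread} if it has a subset $Y$ such that
\begin{equation}\label{eq:spread}
\Gamma(Y)\succeq s^2I,\qquad\alpha_j^\top\Gamma(Y)^{-1}\alpha_j\le\tau\quad\text{for all }j\in Y.
\end{equation}
The algorithm will not need to know $Y$. If $S$ is spread, then $x_r(S)^2\ge\Gamma(Y)_{rr}$, so $s\le x_r(S)\le1$ for all $r$. Since $k/\sigma\ge2$, constant factors can be absorbed into powers of $k/\sigma$.

\begin{lemma}\label{lem:groups}
Assign each item independently and uniformly to one of three groups $G_1,G_2,G_3$. With probability at least $0.99$, all three groups are spread.
\end{lemma}

\begin{proof}
Start from $Y=[n]$, and delete one item $j$ with $\alpha_j^\top\Gamma(Y)^{-1}\alpha_j>\tau/6$ as long as there is one. Each deletion multiplies $\det\Gamma(Y)$ by $1-\alpha_j^\top\Gamma(Y)^{-1}\alpha_j<e^{-\tau/6}$. The initial determinant is at most $1$ by Hadamard's inequality. After $\lceil C_0k\log^2(k/\sigma)\rceil$ deletions it would be less than $\sigma^{2k}$, contrary to Assumption \ref{as}. So the process stops earlier, at a set $Y$ with $\Gamma:=\Gamma(Y)\succeq\sigma^2I$.

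Apply Lemma \ref{lem:chernoff} to the matrices $1_{\{j\in G_\nu\}}\Gamma^{-1/2}\alpha_j\alpha_j^\top\Gamma^{-1/2}$, $j\in Y$, with $R=\tau/6$ and $\lambda=1/3$. We get $\Gamma(Y\cap G_\nu)\succeq\Gamma/6$ for $\nu=1,2,3$, except with probability $3ke^{-1/(4\tau)}$. This is at most $0.01$ for large $C_0$. The sets $Y\cap G_\nu$ then satisfy \eqref{eq:spread}.
\end{proof}

\quad The second lemma is a discrete analogue of the Bernstein--Markov inequality for Gaussian measure. It bounds the true derivatives of a polynomial by its values at signed sums.

\begin{lemma}\label{lem:bernstein}
Let finitely many vectors $b_j\in\R^k$ satisfy $\sum_jb_jb_j^\top=I$ and $|b_j|^2\le\tau$. Let $X=\sum_j\xi_jb_j$ with independent uniform signs $\xi_j$, and put $\|p\|=(\mathbb E\,p(X)^2)^{1/2}$. If $q\tau\le1/64$, then every polynomial $p$ of degree at most $q$ satisfies
\begin{equation*}
\|\partial_vp\|\le2\sqrt q\,|v|\,\|p\|\qquad\text{for all }v\in\R^k.
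\end{equation*}
\end{lemma}

\begin{proof}
We fix $q$ and use induction on the degree of $p$. Constants are trivial. Write $\partial_j$ for the derivative along $b_j$. By the induction hypothesis, $\|\partial_j^mp\|\le4^{1-m}\|\partial_jp\|$ for $m\ge1$. Taylor's formula gives
\begin{equation*}
\Delta_j:=\frac{p(X)-p(X-2\xi_jb_j)}2=\xi_j\partial_jp(X)-\sum_{m\ge2}\frac{(-2\xi_j)^m}{2\,m!}\partial_j^mp(X).
\end{equation*}
The last sum has $L^2$ norm at most $\|\partial_jp\|\sum_{m\ge2}2^{1-m}/m!\le\|\partial_jp\|/2$. Hence $\|\partial_jp\|^2\le4\,\mathbb E\Delta_j^2$.

Expand $p(X)=\sum_{|T|\le q}c_T\prod_{j\in T}\xi_j$. Then $\Delta_j$ is the sum of the terms with $j\in T$. Since $\sum_jb_jb_j^\top=I$,
\begin{equation*}
\mathbb E|\nabla p(X)|^2=\sum_j\|\partial_jp\|^2\le4\sum_T|T|\,c_T^2\le4q\|p\|^2,
\end{equation*}
which completes the induction.
\end{proof}

\quad For $\nu=2,3$, let $\mathcal S_\nu$ be a list of $N$ independent slates. Each of them consists of all the items outside $G_\nu$ and a uniformly random subset of $G_\nu$.

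\begin{lemma}\label{lem:condition}
Let $G_1,G_2,G_3$ be spread, and let $N=\lceil(k/\sigma)^C\rceil$ with $C$ large. With probability at least $0.99$, for $\nu=2,3$ and all real numbers $c$ and $c_{lr}$,
\begin{equation}\label{eq:condition}
\sum_{S\in\mathcal S_\nu}\Big(c+\sum_{l\ne r}c_{lr}\frac{x_l(S)}{x_r(S)}\Big)^2\ge c^2+\sum_{l\ne r}c_{lr}^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ be one random slate of $\mathcal S_\nu$, and let $f$ be the expression in parentheses. We claim that, for a universal constant $C'$,
\begin{equation}\label{eq:claim}
\mathbb Ef^2\ge(\sigma/k)^{C'}\Big(c^2+\sum_{l\ne r}c_{lr}^2\Big).
\end{equation}
Since $S\supseteq G_1$, the vector with entries $1$ and $x_l(S)/x_r(S)$, $l\ne r$, has norm at most $k/s$. So the lemma follows from \eqref{eq:claim}, by applying Lemma \ref{lem:chernoff} to the outer products of these vectors.

\smallskip
\emph{Small fluctuations.} Take $Y\subseteq G_\nu$ as in \eqref{eq:spread}, and write $\Gamma=\Gamma(Y)$. We prove \eqref{eq:claim} conditionally on $S\setminus Y$, and let $\|\cdot\|$ be the conditional $L^2$ norm. With independent uniform signs $\xi_j$,
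\begin{equation*}
x_r(S)=\bar x_r(1+\zeta_r),\qquad\bar x=x(S\setminus Y)+\tfrac12x(Y),\qquad\zeta_r=\sum_{j\in Y}\frac{\xi_ja^r_j}{2\bar x_r}.
\end{equation*}
Here $s\le\bar x_r\le1$, $|\zeta_r|\le1$ and $1+\zeta_r\ge s$. By Cauchy--Schwarz and \eqref{eq:spread}, $(a^r_j)^2\le\tau\Gamma_{rr}$ for $j\in Y$. Hence $\Gamma_{rr}\le\sqrt{\tau\Gamma_{rr}}\,x_r(Y)$, and so $\Gamma_{rr}\le\tau x_r(Y)^2\le4\tau\bar x_r^2$. In other words, $\zeta_r$ has variance at most $\tau$.

Put $q=\lfloor1/(400\tau)\rfloor$, which is at least $3$ for large $C_0$. Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
\mathbb P(|\zeta_r|>1/10)\le2e^{-2q},\qquad\text{and hence}\qquad\|\zeta_r^q\|\le2e^{-q}.
\end{equation}

\smallskip
\emph{Polynomial approximation.} Let $F_{lr}=c_{lr}\bar x_l/\bar x_r$ and $\Phi=\max_{l\ne r}|F_{lr}|$. Define
\begin{equation*}
h(t)=\sum_{m=0}^{q-1}(-t)^m,\qquad p(z)=c+\sum_{l\ne r}F_{lr}(1+z_l)h(z_r).
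\end{equation*}
The degree of $p$ is at most $q$. Since $1/(1+t)-h(t)=(-t)^q/(1+t)$, we get from \eqref{eq:tail} that
\begin{equation}\label{eq:approx}
\|f-p(\zeta)\|\le4k^2e^{-q}\Phi/s.
\end{equation}

\smallskip
\emph{Extracting a coefficient.} We have $\zeta=MX$, where $X=\sum_{j\in Y}\xi_j\Gamma^{-1/2}\alpha_j$ and $M=\operatorname{diag}(2\bar x)^{-1}\Gamma^{1/2}$. As $|M^{-1}|\le2/s$, Lemma \ref{lem:bernstein} shows that each $\partial/\partial z_r$ multiplies the norm of a polynomial in $\zeta$ of degree at most $q$ by at most $B:=4\sqrt q/s$. For $l\ne r$,
\begin{equation*}
\frac{\partial^3p}{\partial z_l\,\partial z_r^2}=F_{lr}\,h''(z_r).
\end{equation*}
If $|t|\le1/10$, then $|h''(t)-2|\le2(0.9)^{-3}-2<1$. So $\|h''(\zeta_r)\|\ge1/2$ by \eqref{eq:tail}. Together with \eqref{eq:approx}, this gives
\begin{equation*}
\Phi/2\le B^3\|p(\zeta)\|\le B^3\|f\|+256\,q^{3/2}e^{-q}k^2s^{-4}\,\Phi.
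\end{equation*}
Now $q=\lfloor C_0\log(k/\sigma)/4800\rfloor$, so the coefficient of $\Phi$ on the right is at most $1/4$ for large $C_0$. Thus $\Phi\le4B^3\|f\|$. Finally, $|c_{lr}|\le\Phi/s$ and $|c|\le\|f\|+k^2\Phi/s^2$. This proves \eqref{eq:claim}.
\end{proof}

\quad Here is the algorithm. We state it for the exact $D_S$. With samples, each $D_S$ is replaced by the empirical distribution $\widehat D_S$.
\begin{enumerate}[itemsep=3pt]
\item Draw the groups $G_1,G_2,G_3$ and the lists $\mathcal S_2,\mathcal S_3$. The slates used are those of the two lists, and $[n]$.
\item Draw independent standard Gaussian vectors $g_i\in\R^k$, $i\in G_1$. For each slate used, compute $v(S)=\sum_{i\in G_1}D_S(i)g_i$.
\item For each item $i$, let $\mathcal S(i)$ be $\mathcal S_3$ if $i\in G_2$, and $\mathcal S_2$ otherwise. Every slate of $\mathcal S(i)$ contains $i$. Compute
\begin{equation*}
\beta_i=\Big(\sum_{S\in\mathcal S(i)}v(S)v(S)^\top\Big)^{-1}\sum_{S\in\mathcal S(i)}D_S(i)v(S),\qquad y(S)=\sum_{i\in S}\beta_i.
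\end{equation*}
\item Form the linear map $\mathcal L:\R^{k\times k}\to\R^N$ given by
\begin{equation*}
(\mathcal LE)_S=y(S)^\top Ev(S)-y([n])^\top Ev([n]),\qquad S\in\mathcal S_2.
\end{equation*}
Let $\mathcal D$ be the span of the eigenvectors of $\mathcal L^\top\mathcal L$ for its $k$ smallest eigenvalues. Let $E_*$ be the orthogonal projection onto $\mathcal D$ of a standard Gaussian $k\times k$ matrix.
\item Compute the eigenprojections $\Pi_1,\dots,\Pi_k$ of $E_*$, and let $m_{ir}$ be the positive part of $\beta_i^\top\Pi_rv([n])$. Return $\mu_r=\sum_im_{ir}$ and $a^r_i=m_{ir}/\mu_r$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
We exclude six events of probability at most $0.01$ each. The first two come from Lemmas \ref{lem:groups} and \ref{lem:condition}.

\smallskip
\emph{Exact data.} By \eqref{eq:rank}, $v(S)=Ju(S)$ with $J=\sum_{i\in G_1}g_i\alpha_i^\top$. The matrix $J\Gamma(G_1)^{-1/2}$ is a standard Gaussian $k\times k$ matrix. The distance from each of its columns to the span of the others is the absolute value of a standard normal variable, and the reciprocals of these distances are the norms of the rows of its inverse. Also $s^2I\preceq\Gamma(G_1)\preceq kI$. Hence, outside a third event,
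\begin{equation*}
|J|\le K^C,\qquad|J^{-1}|\le K^C.
\end{equation*}

For $c\in\R^k$, the function $x_1(S)\,c^\top u(S)=c_1\mu_1+\sum_{r>1}c_r\mu_rx_1(S)/x_r(S)$ has the form in \eqref{eq:condition}. Since $x_1(S)\le1$, we get $\sum_{S\in\mathcal S_\nu}(c^\top u(S))^2\ge\mu_*^2|c|^2$. Therefore
\begin{equation}\label{eq:gram}
\sum_{S\in\mathcal S_\nu}v(S)v(S)^\top\succeq K^{-C}I,\qquad\nu=2,3.
\end{equation}
As $D_S(i)=(J^{-\top}\alpha_i)^\top v(S)$, Step 3 yields $\beta_i=J^{-\top}\alpha_i$ and $y(S)=J^{-\top}x(S)$.

Writing $E'=J^{-1}EJ$, we find
\begin{equation*}
(\mathcal LE)_S=\sum_{l\ne r}E'_{lr}\,\mu_r\Big(\frac{x_l(S)}{x_r(S)}-1\Big).
\end{equation*}
This vanishes if $E'$ is diagonal, and in general $|\mathcal LE|^2\ge\mu_*^2\sum_{l\ne r}(E'_{lr})^2$ by \eqref{eq:condition}. So the kernel of $\mathcal L$ is spanned by the $k$ matrices $P_r=Je_re_r^\top J^{-1}$. It equals $\mathcal D$, and
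\begin{equation}\label{eq:gap}
|\mathcal LE|\ge K^{-C}\min_{E_0\in\mathcal D}|E-E_0|_F.
\end{equation}

Write $E=\sum_r\lambda_r(E)P_r$ for $E\in\mathcal D$. For $l\ne r$, the linear form $\lambda_r-\lambda_l$ equals $1$ at $P_r$, and $|P_r|_F\le K^C$. So $\lambda_r(E_*)-\lambda_l(E_*)$ is a centered normal variable with standard deviation at least $K^{-C}$. Outside a fourth event, the eigenvalues $\lambda_r(E_*)$ are thus separated by some $\delta\ge K^{-C}$, and the Gaussian matrix in Step 4 has Frobenius norm at most $Ck$. After relabeling, $\Pi_r=P_r$. Then $m_{ir}=\alpha_i^\top e_re_r^\top\mu=\mu_ra^r_i$, and the output is exact.

\smallskip
\emph{Sampled data.} Let $\eta>0$. Hats denote quantities computed from the samples, with the same slates and Gaussian variables. With $N_0$ samples of $S$, we have $\mathbb E|\widehat D_S-D_S|_1\le\sqrt{n/N_0}$. Take $N_0=\lceil K^Cn/\eta^2\rceil$. By Markov's inequality, outside a fifth event, $|\widehat D_S-D_S|_1\le\eta$ for all $2N+1$ slates. Given the slates and such samples, $\widehat v(S)-v(S)$ is a centered Gaussian vector with covariance at most $\eta^2I$. So outside a sixth event, $|\widehat v(S)-v(S)|\le K^C\eta$ for all these slates.

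Let $\eta$ be smaller than a suitable power of $1/K$. We follow the error through the remaining steps. Note that $|v(S)|$ and $\sum_i|\beta_i|$ are at most $K^C$.

In Step 3, $\beta_i$ is a linear combination of the numbers $D_S(i)$, whose vector coefficients depend on $i$ only through the list $\mathcal S(i)$. By \eqref{eq:gram}, these coefficients have norm at most $K^C$ and are perturbed by at most $K^C\eta$. Summing over $i$, and using $|D_S|_1=1$, we get
\begin{equation*}
\sum_i|\widehat\beta_i-\beta_i|\le K^C\eta.
\end{equation*}
It follows that $|\widehat y(S)-y(S)|\le K^C\eta$ and $|\widehat{\mathcal L}-\mathcal L|\le K^C\eta$.

For Steps 4 and 5 we use the following fact. Let $M$ be symmetric, with an eigenvalue $\lambda$ at distance at least $\theta$ from the rest of its spectrum, and let $|\Delta|<\theta/4$. On the circle of radius $\theta/2$ around $\lambda$, the resolvents of $M$ and $M+\Delta$ differ by at most $8|\Delta|/\theta^2$. By contour integration, their spectral projections for the enclosed disc differ by at most $4|\Delta|/\theta<1$, and so have the same rank.

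Apply this first to $\mathcal L^\top\mathcal L$ and $\lambda=0$, with the gap supplied by \eqref{eq:gap}. The orthogonal projections onto $\widehat{\mathcal D}$ and $\mathcal D$ differ by at most $K^C\eta$, and so $|\widehat E_*-E_*|\le K^C\eta$. Apply it next to the diagonal matrix $J^{-1}E_*J$, with gap $\delta$. Each of the $k$ discs contains exactly one eigenvalue of the real matrix $\widehat E_*$, which is therefore real, and $|\widehat\Pi_r-\Pi_r|\le K^C\eta$.

Consequently $\sum_i|\widehat m_{ir}-\mu_ra^r_i|\le K^C\eta$. Since $\mu_r\ge\mu_*$, the output has error at most $K^C\eta$. It remains to take $\eta=\epsilon K^{-C}$ with $C$ large. Apart from counting the samples, the algorithm performs $K^Cn$ operations and two spectral computations. These concern matrices of size at most $k^2$, and are needed only to precision $\eta$.
\end{proof}

\quad Next we check that Assumption \ref{as} holds for perturbed weights. The following model includes arbitrary weights in $[0,1-\rho]$ with independent uniform noise from $(0,\rho]$ added to each.

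\begin{proposition}\label{prop:smooth}
Let $w^r_i\in(0,1]$ be independent random variables with densities at most $1/\rho$, and let $a^r=w^r/w^r([n])$. If $n\ge Ck\log^2(k/\rho)$, then Assumption \ref{as} holds with $\sigma=\rho/(400\sqrt{kn})$, with probability at least $1-e^{-n/2}$.
\end{proposition}

\begin{proof}
Put $\omega_i=(w^1_i,\dots,w^k_i)^\top$ and $t=\rho/(100\sqrt k)$. A unit vector $c$ has a coordinate of size at least $k^{-1/2}$, so $\mathbb P(|c^\top\omega_i|\le t)\le1/50$. The probability that this event occurs for at least $n/2$ items is at most $2^n50^{-n/2}\le e^{-n}$. Take a union bound over a $t/(2\sqrt k)$-net of the unit sphere, of size at most $(600k/\rho)^k\le e^{n/2}$. With the stated probability, every unit vector $c$ satisfies $|c^\top\omega_i|\ge t/2$ for at least $n/2$ items.

So after the deletion of at most $n/4$ rows, the unnormalized matrix has $\sigma_k\ge t\sqrt n/4$. Normalization divides each column by at most $n$, which leaves $\sigma_k\ge t/(4\sqrt n)=\sigma$. The hypothesis on $n$ ensures that $\lceil C_0k\log^2(k/\sigma)\rceil\le n/4$.
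\end{proof}

\quad Our last proof passes to small slates. We learn the mixture on a small random set of items, and then add the other items one at a time.

\begin{proof}[Proof of Theorem \ref{thm:small}]
Let $m=\lceil K^{C_1}\rceil\le n$ and $\eta=\epsilon K^{-C_2}$. The universal constant $C_1$ is chosen large first, and then $C_2$.

\smallskip
\emph{First round.} Put each item in $Y$ independently with probability $m/n$. By Chernoff's bound, and Lemma \ref{lem:chernoff} with $R=kL^2/n^2$, with probability at least $0.95$,
\begin{equation*}
m/2\le|Y|\le2m,\qquad\Gamma(Y)\succeq\frac{m\rho^2}{2n^2}I.
\end{equation*}
Let $w^r=a^r/a^r(Y)$, and let $W$ be the matrix with columns $w^r|_Y$. Choices from subsets of $Y$ follow the mixture $(\mu,W)$. With $\sigma=\rho/(6L\sqrt m)$, we have
\begin{equation}\label{eq:w}
\frac1{2L^2m}\le w^r_i\le\frac{2L^2}m\quad\text{for all }i\in[n],\qquad\sigma_k(W)\ge2\sigma.
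\end{equation}
Deleting $d$ rows changes $W^\top W$ by at most $4dkL^4/m^2$ in norm. This is at most $3\sigma^2$ when $m\ge48dkL^6/\rho^2$, which holds for $d=\lceil C_0k\log^2(k/\sigma)\rceil$ if $C_1$ is large. So $W$ satisfies Assumption \ref{as}.

Theorem \ref{thm:learn} now gives $(\widehat\mu,\widehat W)$ with error at most $\eta$, with probability at least $0.9$, from $K^C/\eta^2$ samples and $K^C$ queries. The columns $\widehat w^r$ of $\widehat W$ are probability vectors. For large $C_2$, their entries are at most $3L^2/m$, and we have $\sigma_k(\widehat W)\ge\sigma$ and $\mu_*/2\le\widehat\mu_r\le2$.

\smallskip
\emph{Reference slates.} Let $\gamma=\rho^2/(216kL^4)$, which does not depend on $m$. For $l\le k$, the vector
\begin{equation*}
\pi=\tfrac12\one+\gamma\,\widehat W(\widehat W^\top\widehat W)^{-1}e_l
\end{equation*}
satisfies $\widehat W^\top\pi=\frac12\one+\gamma e_l$. It lies in $[0,1]^Y$, because $3\gamma\sqrt kL^2/(m\sigma^2)\le1/2$. While $\pi$ has more than $k$ fractional coordinates, move it along a vector of $\ker\widehat W^\top$ supported on them, until one of them reaches $0$ or $1$. Let $S_l$ be the set of coordinates equal to $1$ at the end. Then
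\begin{equation}\label{eq:ref}
\big|\widehat w^r(S_l)-\tfrac12-\gamma1_{\{l=r\}}\big|\le3kL^2/m.
\end{equation}

\smallskip
\emph{Second round.} For each $j\notin Y$, make the $k$ queries $D_{S_l\cup\{j\}}(j)$, $l\le k$, with $C\log n/\eta^2$ samples each. By Hoeffding's inequality, all these estimates have error at most $\eta$ with probability at least $0.95$. Fix $j$, let $b\in\R^k$ be its vector of estimates, and put $\omega=(w^1_j,\dots,w^k_j)$. On the box $Q=[0,2L^2/m]^k$, which contains $\omega$, define
\begin{equation*}
\Psi_l(z)=\sum_r\frac{\widehat\mu_rz_r}{\widehat w^r(S_l)+z_r},\qquad l\le k.
\end{equation*}
The denominators are at least $1/4$. Without the hats, $\Psi_l(\omega)$ would be exactly $D_{S_l\cup\{j\}}(j)$. Hence $|\Psi(\omega)-b|\le Ck^2\eta$.

By \eqref{eq:ref}, the Jacobian of $\Psi$ on $Q$ is within $Ck^2L^2/m$ in norm of
\begin{equation*}
M=\Big(\frac{\widehat\mu_r}{1/2+\gamma1_{\{l=r\}}}\Big)_{l,r}=\Big(2\,\one\one^\top-\frac{4\gamma}{1+2\gamma}I\Big)\operatorname{diag}(\widehat\mu),
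\end{equation*}
and $|M^{-1}|\le1/(\gamma\mu_*)$. Let $F(z)$ be the point of $Q$ nearest to $z+M^{-1}(b-\Psi(z))$. For large $C_1$, the map $F$ is a contraction of $Q$ with ratio $1/2$. Its fixed point is at distance at most $2|F(\omega)-\omega|\le Ck^2\eta/(\gamma\mu_*)$ from $\omega$, and $\mathcal O(\log(1/\eta))$ iterations compute it to precision $\eta$.

By \eqref{eq:w}, for large $C_2$ every $w^r_i$ is now known to relative error $\epsilon/3$. Normalizing the columns gives every $a^r_i$ to relative error $\epsilon$. All slates have at most $2m+1$ items, and the second round makes at most $kn$ queries. Adding the costs and the failure probabilities of the two rounds completes the proof.
\end{proof}

\section{Conclusion}\label{sc5}

\quad On more than $(2k-1)^2$ items, linear independence of the weight functions is enough to identify a mixture of $k$ MNLs from single choices, together with its mixing weights. When this independence withstands the deletion of a few items in the sense of Assumption \ref{as}, the parameters can be recovered at a cost polynomial in both $n$ and $k$. We have not tried to optimize the exponents $C$.

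\quad The following questions are not settled here.
\begin{enumerate}[itemsep=3pt]
\item[(i)] Does linear independence imply identifiability as soon as $n\ge2k$? For $k=2$ it does, by \cite{ZX19}.
\item[(ii)] For balanced weights, can Assumption \ref{as} in Theorem \ref{thm:learn} be replaced by a lower bound on $\sigma_k(A)$ alone, whenever $n>(2k-1)^2$?
\item[(iii)] Can the slate size in Theorem \ref{thm:small} be made independent of $k$, while the running time stays polynomial in $k$?
\end{enumerate}

\end{document}
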